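# A unique vanishing-delay limit for discontinuous networks that are one-sided Lipschitz in the maximum norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider networks whose vector field is one-sided Lipschitz in the maximum norm and may otherwise be arbitrarily discontinuous. Each agent knows its own state and receives the other states with positive, unequal, time-varying delays. We prove that, as the delays vanish, the trajectories converge to a unique limit that does not depend on how they vanish. This limit need not be a Filippov solution. For consensus protocols with nondecreasing sign-preserving node and edge nonlinearities, on any directed graph, the convergence is uniform for all time and sliding consensus does not occur. We give a necessary and sufficient condition for the limit of such a protocol to reach consensus.

*Keywords:* Multi-agent systems; Consensus; Discontinuous dynamics; Transmission delays; Recursive games.

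## 1 Introduction

Protocols with relays, quantizers or other discontinuities are usually analyzed through their Filippov solutions. Wei, Everts, Camlibel and van der Schaft [21] showed that these solutions can misbehave: agents that already agree may drift away together, a motion they called *sliding consensus*. They gave conditions that exclude it, and left open the case of discontinuous edge functions on directed graphs. Behind that problem lies a more basic one: which motion does such a network actually perform? Where several switching surfaces meet, the answer generally depends on the details of the implementation [1]. We show that for a large class of networks with transmission delays there is a single answer.

Related work falls into two groups. The first treats discontinuous protocols without delay. Signum protocols were analyzed in [5,6], and general sign-preserving protocols in [21]. Li, Wang and Li [15] studied the edge signum protocol on arbitrary digraphs, with the relays acting independently, and characterized when all of its many solutions reach agreement. The second group treats transmission delays for linear or continuous couplings, where consensus is known to be robust [18,19]. As for well-posedness, a one-sided Lipschitz condition in the *Euclidean* norm makes Filippov solutions unique in forward time [10, §10]. The natural condition for directed networks is its analogue in the *maximum* norm [4,8]. Sliding consensus shows that this analogue does not give uniqueness.

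Our main contribution is to prove that vanishing delays restore well-posedness for every autonomous vector field satisfying the maximum-norm condition (Theorem 10). The coupling need not be pairwise or cooperative, and the discontinuities need not lie on finitely many smooth surfaces. The limit is characterized by an inequality in which no delay appears. If the one-sided Lipschitz constant is zero and an equilibrium exists, then for error-free transmission the convergence is uniform in time (Theorem 13).

For the protocols of [21] with nondecreasing nonlinearities, this leads to an exact consensus criterion on arbitrary digraphs (Theorem 15). It answers the open question of [21] for the motion selected by delays, which can differ from every Filippov solution even on an undirected graph. The selection does not follow a rule of least speed: the selected velocities include the limit values of stochastic games (Section 4).

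Our characterization of the limit has the form of Bénilan's integral solutions [3]. The uniqueness proof doubles the time variable, following Kruzhkov [11] and Crandall and Lions [7]. What makes this possible for a discontinuous field is that a delay produces a strict inequality whose direction depends on the sign of the velocity. A similar dependence on sign occurs in Everett's theory of recursive games [9,20].

Section 2 collects notation and two tools. Section 3 formulates the problem and contains the main results. Section 4 computes the selected velocity, and Section 5 concludes.

## 2 Preliminaries and notations

Let $n\ge2$ and $\mathcal I=\{1,\dots,n\}$. A weighted digraph on $\mathcal I$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. It contains a *directed spanning tree* if some node has a directed path to every other node. This fails exactly when there are two disjoint nonempty sets of nodes, neither of which is entered by an edge.

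We write $e_i$ for the unit vectors, $\mathbf 1$ for the vector of ones, and $\mathbf 1_S$ for the indicator vector of $S\subseteq\mathcal I$. One-sided limits are denoted by $\varphi(y^\pm)$. Throughout, $\|\cdot\|$ is the maximum norm. We put

$$\alpha(u)=\{(i,\sigma)\in\mathcal I\times\{-1,1\}\mid \sigma u_i=\|u\|\},\qquad [u,w]_+=\max_{(i,\sigma)\in\alpha(u)}\sigma w_i .$$

Since $\alpha(u')\subseteq\alpha(u)$ for $u'$ near $u$, the function $u\mapsto[u,w]_+$ is upper semicontinuous. We also write

$$x\succ_i y\quad\text{if}\quad x_i-y_i>|x_j-y_j|\ \text{ for all } j\ne i .$$

The Filippov set-valued map of a function $F$ on $\mathbb R^n$ is

$$\mathcal F[F](x)=\bigcap_{\delta>0}\ \bigcap_{N\text{ null}}\overline{\rm co}\,F\big(B(x,\delta)\setminus N\big).$$

A Filippov solution of $\dot x=F(x)$ is a locally absolutely continuous function with $\dot x\in\mathcal F[F](x)$ almost everywhere.

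**Lemma 1.** *Let $a\le c<b$. Let $\rho$ be continuous on $[a,b]$ and absolutely continuous on $[c,b]$, with $\rho(b)>\max_{[a,c]}\rho$. Call $t\in(c,b)$ a record time if $\rho(t)=\max_{[a,t]}\rho>\max_{[a,c]}\rho$. Then the record times have positive measure.*

*Proof.* Every value strictly between $\max_{[a,c]}\rho$ and $\rho(b)$ is first attained at a record time. An absolutely continuous function maps null sets to null sets. ∎

The following known result is used only in Section 3.3.

**Theorem 2** ([13]; [12, Chapter 4]). *For each $n$ there is an integer $N\ge1$ with the following property. If $P:\mathbb R^n\to\mathbb R^n$ is nonexpansive in the maximum norm and the orbit of $x$ is bounded, then $P^{kN}(x)$ converges as $k\to\infty$.*

## 3 Main results

### 3.1 Problem formulation

We consider $n$ agents with scalar states and dynamics

$$\dot x_i=h_i(x),\qquad i\in\mathcal I. \tag{1}$$

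The following one-sided Lipschitz condition is our standing hypothesis.

**Assumption 3.** There is $K\ge0$ such that $h_i(x)-h_i(y)\le K(x_i-y_i)$ whenever $x\succ_i y$.

This class contains all globally Lipschitz fields and is closed under sums. With $K=0$, it contains $h_i(x)=g(\phi(x)-x_i)$ whenever $g$ is nondecreasing and $\phi$ is 1-Lipschitz in the maximum norm. For example, $\phi$ may be $\pm x_j+c$, an average, a median or a maximum. The case $K=0$ is also preserved when $h_i$ is composed with a nondecreasing function.

In particular, consider the protocol of [21],

$$h_i(x)=f_i\Big(\sum_{j}a_{ij}\,g_{ij}(x_j-x_i)\Big). \tag{2}$$

It satisfies Assumption 3 with $K=0$ under the following condition.

**Assumption 4.** Each of the functions $f_i$, $g_{ij}$ is nondecreasing and sign preserving, that is, it satisfies $\varphi(0)=0$ and $y\varphi(y)>0$ for $y\ne0$.

For nondecreasing functions, this notion of sign preservation agrees with that of [21].

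**Lemma 5.** *Under Assumption 3, the limits*

$$\underline h_i(x)=\lim_{\varepsilon\downarrow0}h_i(x+\varepsilon e_i),\qquad \overline h_i(x)=\lim_{\varepsilon\downarrow0}h_i(x-\varepsilon e_i)$$

*exist, are locally bounded, and satisfy $\underline h_i\le h_i\le\overline h_i$. The function $\underline h_i$ is lower semicontinuous, $\overline h_i$ is upper semicontinuous, and $\mathcal F[h_i](x)=[\underline h_i(x),\overline h_i(x)]$. Moreover,*

$$x\succ_i y\quad\Longrightarrow\quad \overline h_i(x)\le\underline h_i(y)+K(x_i-y_i). \tag{3}$$

*Proof.* After subtracting $Kx_i$ from $h_i$, we may take $K=0$. Then $h_i$ is nonincreasing in the direction $e_i$, so the limits exist and enclose $h_i$. The relation $\succ_i$ is open, which gives (3).

For $x'$ near $x$ we have $x+\varepsilon e_i\succ_i x'\succ_i x-\varepsilon e_i$, and hence

$$h_i(x+\varepsilon e_i)\le\underline h_i(x')\le\overline h_i(x')\le h_i(x-\varepsilon e_i).$$

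This proves local boundedness, semicontinuity, and $\mathcal F[h_i](x)\subseteq[\underline h_i(x),\overline h_i(x)]$. Finally, $h_i\ge\overline h_i(x)$ on the open cone $\{y\mid x\succ_i y\}$, and $h_i\le\underline h_i(x)$ on the opposite cone. Both cones meet every ball around $x$ in positive measure, which gives the reverse inclusion. ∎

We now introduce delays. A *$(\tau,\gamma)$-channel* consists of measurable delays $\tau_{ij}(t)$ and measurable errors $d_{ij}(t)$, for $i\ne j$, such that for almost every $t\ge0$

$$0<\tau_{ij}(t)\le\tau,\qquad |d_{ij}(t)|\le\gamma\,\tau_{ij}(t). \tag{4}$$

The channel is *error free* if all $d_{ij}$ vanish. The delays need no positive lower bound, so asynchronous sample-and-hold broadcasting is included. Agent $i$ sees the vector $\xi^i(t)$ with

$$\xi^i_i(t)=x_i(t),\qquad \xi^i_j(t)=x_j(t-\tau_{ij}(t))+d_{ij}(t)\quad(j\ne i).$$

The delayed network is

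$$\dot x_i(t)\in\mathcal F[h_i](\xi^i(t)),\qquad i\in\mathcal I. \tag{5}$$

A solution is continuous on $[-\tau,\infty)$, is locally absolutely continuous on $[0,\infty)$, and satisfies (5) almost everywhere. Its restriction to $[-\tau,0]$ is its *history*. We call a time *regular* if $\dot x$ exists and (4) and (5) hold at that time.

For constant delays, (5) is just Filippov's definition applied to the delay equation. Indeed, over a short time interval each agent solves a scalar equation with known inputs, and $\mathcal F[h_i]$ fills in the jumps of $h_i$ in the variable $x_i$.

Lemma 8 below shows that (5) has unique solutions. The next two examples use this to compare small delays with Filippov solutions of (1). In both, the channel is error free and $h_i(x)=\sum_ja_{ij}\operatorname{sign}(x_j-x_i)$ with unit weights.

**Example 6.** On the directed triangle, every absolutely continuous $x(t)=\eta(t)\mathbf 1$ with $|\dot\eta|\le1/3$ is a Filippov solution [21]. With any delays, a constant consensus history produces only the constant solution. So delays remove the sliding.

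**Example 7.** Take the undirected path on four nodes and start at $z=(0,0,1,1)$. The Filippov solution is $(t/2,\,t/2,\,1-t/2,\,1-t/2)$ until it reaches consensus at $t=1$. However, $0\in\mathcal F[h_i](z)$ for each $i$. With constant history $z$, the solution of (5) therefore stays at $z$, however small the delays are. The limit is not a Filippov solution.

### 3.2 The vanishing-delay limit

The substitution $x\mapsto-x$, $h\mapsto-h(-\,\cdot)$ preserves Assumption 3 and the form of (5). When an argument involves a pair $(i,\sigma)\in\alpha(\cdot)$, we therefore write out only the case $\sigma=1$.

**Lemma 8.** *Let Assumption 3 hold. For every channel and every continuous history, (5) has a unique solution. It satisfies $\|x(t)\|\le\phi(t)$, where*

$$\dot\phi=K\phi+B,\qquad B=\|h(0)\|+\gamma+1,\qquad \phi(-\tau)=\max_{[-\tau,0]}\|x\| .$$

*Any two solutions with the same channel satisfy*

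$$\|x(t)-y(t)\|\le e^{Kt}\max_{[-\tau,0]}\|x-y\|,\qquad t\ge0. \tag{6}$$

*Proof.* We first prove both estimates on any interval on which the solutions exist.

The function $\rho=\|x\|-\phi$ is nonpositive on $[-\tau,0]$. Suppose it becomes positive. Choose $b$ such that $\rho(b)>0$ and $K\rho<1$ on $[-\tau,b]$. Lemma 1 gives a regular record time $t$, say with $x_i(t)=\|x(t)\|$. Then $\dot x_i(t)\ge\dot\phi(t)$. Since $\dot\phi\ge B$, we also have

$$|\xi^i_j(t)|\le x_i(t)-(B-\gamma)\tau_{ij}(t)\qquad(j\ne i).$$

Thus $\xi^i(t)\succ_i0$, and (3) gives $K\phi+B\le\|h(0)\|+K\phi+K\rho$ at time $t$. This contradicts $K\rho<1$.

For (6), fix $K'>K$ and put $E=\|x-y\|$ and $\rho(t)=e^{-K'\max(t,0)}E(t)$. Suppose $\rho$ exceeds its maximum over $[-\tau,0]$. Take a record time $t$ that is regular for both solutions, say with $x_i(t)-y_i(t)=E(t)>0$. Then $E(t')<E(t)$ for all $t'<t$. The errors cancel, so the vectors seen by agent $i$ in the two solutions are related by $\succ_i$. Hence

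$$K'E(t)\le\dot x_i(t)-\dot y_i(t)\le KE(t),$$

a contradiction. Letting $K'\downarrow K$ proves (6), and with it uniqueness.

For existence, extend the history as a constant to the left. For $l\in\mathbb N$, define $x^l$ step by step through $\dot x^l_i=\overline h_i(\xi^{i,l})$, where $\xi^{i,l}$ is formed like $\xi^i$ from the function $x^l(\cdot-1/l)$. By local boundedness, these functions are equi-Lipschitz on a short interval $[0,b]$. A subsequence converges uniformly to some $x$, and along it $\xi^{i,l}\to\xi^i$ almost everywhere. Semicontinuity and Fatou's lemma give

$$\int_{t_1}^{t_2}\underline h_i(\xi^i)\,dt\le x_i(t_2)-x_i(t_1)\le\int_{t_1}^{t_2}\overline h_i(\xi^i)\,dt\qquad(0\le t_1<t_2\le b).$$

So $x$ solves (5) on $[0,b]$. The bound $\|x\|\le\phi$ allows it to be continued for all time. ∎

To describe the limit, let $m_i(x)$ be the point of the interval $\mathcal F[h_i](x)$ closest to zero. Then

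$$m_i(x)>0\ \Rightarrow\ m_i(x)=\underline h_i(x),\qquad m_i(x)<0\ \Rightarrow\ m_i(x)=\overline h_i(x). \tag{7}$$

**Definition 9.** A locally Lipschitz function $x:[0,\infty)\to\mathbb R^n$ is an *integral solution* of (1) if, for every $\theta\in\mathbb R^n$ and almost every $t$,

$$\frac{d}{dt}\|x(t)-\theta\|\le[x(t)-\theta,\,m(\theta)]_++K\|x(t)-\theta\|. \tag{8}$$

This is Bénilan's inequality [3] for the field $m$. That field is evaluated only at the test point $\theta$, and the velocity $\dot x$ is in general different from $m(x)$.

**Theorem 10.** *Let Assumption 3 hold.*

*(i) For every $x_0\in\mathbb R^n$ there is exactly one integral solution $x$ with $x(0)=x_0$. It satisfies*

$$\dot x_i(t)\in\mathcal F[h_i](x(t))\quad\text{for all } i \text{ and almost all } t. \tag{9}$$

*Any two integral solutions satisfy $\|x(t)-y(t)\|\le e^{Kt}\|x(0)-y(0)\|$.*

*(ii) Let $x^k$ solve (5) with an arbitrary $(\tau_k,\gamma_k)$-channel. Suppose that $\tau_k\to0$, $\gamma_k\to0$ and $\max_{[-\tau_k,0]}\|x^k-x_0\|\to0$. Then $x^k\to x$ uniformly on bounded subintervals of $[0,\infty)$.*

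*Proof.* **Step 1: integral solutions satisfy (9).** Let $x$ be differentiable at $t_0$, and take $\theta=x(t_0)-\varepsilon e_i$. For $t$ near $t_0$ we have $\alpha(x(t)-\theta)=\{(i,1)\}$. There (8) reads $\dot x_i\le m_i(\theta)+K\|x-\theta\|$ almost everywhere. Consequently

$$\dot x_i(t_0)\le\overline h_i(x(t_0)-\varepsilon e_i)+K\varepsilon .$$

Upper semicontinuity gives $\dot x_i(t_0)\le\overline h_i(x(t_0))$ as $\varepsilon\downarrow0$. The lower bound follows by symmetry.

**Step 2: uniqueness.** Let $x$ and $y$ be integral solutions with $x(0)=y(0)$, and put $E=\|x-y\|$. By Gronwall's lemma, it suffices to prove that $E(T)\le2K\int_0^TE$ for every $T$.

Suppose this fails for some $T$. Then for some $\eta>0$ the function $G(t)=\int_0^t(KE+\eta)$ satisfies

$$c_0:=E(T)-2G(T)>0 .$$

Let $\Lambda$ be a Lipschitz constant of $x$ and $y$ on $[0,T]$. For $\varepsilon>0$, let $(t,s)$ be a maximum point on $[0,T]^2$ of

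$$\Psi(t,s)=\|x(t)-y(s)\|-\frac{(t-s)^2}{2\varepsilon}-G(t)-G(s).$$

The maximum is at least $\Psi(T,T)=c_0$, so $(t-s)^2=O(\varepsilon)$. Fix $\varepsilon$ so small that $\Lambda|t-s|<c_0$ and $K\Lambda|t-s|<\eta$. Exchanging $x$ and $y$ if necessary, assume that $t\ge s$. Put

$$D=\|x(t)-y(s)\|\ge c_0,\qquad \lambda=(t-s)/\varepsilon\ge0 .$$

Both $E(t)$ and $E(s)$ are within $\Lambda|t-s|$ of $D$. Hence $G'(t)>KD$. Also $E(s)>0$, so $s>0$.

Apply (8) to $x$ with $\theta=y(s)$. Its right-hand side is upper semicontinuous in time. It therefore bounds the upper left derivative of $\|x(\cdot)-\theta\|$ at every positive time. Since $\Psi(t',s)\le\Psi(t,s)$ for $t'<t$, we obtain

$$\lambda+G'(t)\le[x(t)-y(s),\,m(y(s))]_++KD .$$

So some $(i,\sigma)\in\alpha(x(t)-y(s))$ satisfies $\sigma m_i(y(s))>\lambda\ge0$. Say $\sigma=1$. By (7), $\underline h_i(y(s))>\lambda$. By Step 1 and lower semicontinuity, $\dot y_i>\lambda$ almost everywhere near $s$. For small $\delta>0$ it follows that

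$$\|x(t)-y(s-\delta)\|\ge x_i(t)-y_i(s-\delta)\ge D+\lambda\delta .$$

Therefore

$$\Psi(t,s-\delta)-\Psi(t,s)\ge\lambda\delta-\Big(\lambda\delta+\frac{\delta^2}{2\varepsilon}\Big)+\eta\delta ,$$

which is positive for small $\delta$. This contradicts maximality.

**Step 3: limits are integral solutions.** Let $x^k$ be as in (ii), and suppose that $x^k\to x$ uniformly on bounded intervals, with $x$ locally Lipschitz. Fix $\theta$ and put $r=\|x-\theta\|$. Let $r$ be differentiable at $t_0>0$, and let $c$ be the right-hand side of (8) at $t_0$.

Suppose that $\dot r(t_0)>c$. Choose $p\ne0$ with $c<p<\dot r(t_0)$, and put $\rho_k(t)=\|x^k(t)-\theta\|-pt$. For every small $\delta>0$ and all sufficiently large $k$,

$$\rho_k(t_0+\delta)>\max_{[t_0-\tau_k,\,t_0]}\rho_k .$$

By Lemma 1, along a subsequence there are regular times $t_k\to t_0$ such that $\rho_k\le\rho_k(t_k)$ on $[t_k-\tau_k,t_k]$. Along a further subsequence, a fixed pair $(i,\sigma)$ lies in every set $\alpha(x^k(t_k)-\theta)$. It then also lies in $\alpha(x(t_0)-\theta)$. Say $\sigma=1$, so that

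$$m_i(\theta)+Kr(t_0)\le c<p. \tag{10}$$

Let $\zeta^k$ be the vector seen by agent $i$ in the solution $x^k$ at time $t_k$. Put $r_k=\zeta^k_i-\theta_i$, so that $r_k\to r(t_0)$. The record property gives

$$p\le\dot x^k_i(t_k)\le\overline h_i(\zeta^k),\qquad |\zeta^k_j-\theta_j|\le r_k-(p-\gamma_k)\,\tau^k_{ij}(t_k)\quad(j\ne i). \tag{11}$$

If $p>0$, then (11) and the positivity of the delays give $\zeta^k\succ_i\theta$ for large $k$. By (3),

$$p\le\underline h_i(\theta)+Kr_k\le m_i(\theta)+Kr_k .$$

In the limit this contradicts (10).

If $p<0$, then (10) gives $m_i(\theta)<0$, so $m_i(\theta)=\overline h_i(\theta)$ by (7). For each $\varepsilon>0$, (11) gives $\zeta^k\succ_i\theta-\varepsilon e_i$ for large $k$. By (3),

$$p\le h_i(\theta-\varepsilon e_i)+K(r_k+\varepsilon).$$

Letting $k\to\infty$ and then $\varepsilon\downarrow0$ again contradicts (10). Hence (8) holds.

**Step 4: conclusion.** By Lemmas 5 and 8, the functions $x^k$ in (ii) are uniformly bounded and equi-Lipschitz on each interval $[0,T]$. Every subsequence thus has a further subsequence that converges uniformly on bounded intervals. By Step 3 its limit is an integral solution starting at $x_0$, and by Step 2 there is at most one such solution. So the whole sequence converges.

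Taking constant histories and error-free channels with delays $1/k$ proves existence. The estimate in (i) follows by passing to the limit in (6). ∎

**Remark 11.** The errors $d_{ij}$ show that, on bounded time intervals, the selection does not require ideal relays. In Examples 6 and 7, replace $\operatorname{sign}(y)$ by the saturation of $y/\varepsilon$ at $\pm1$. A solution of the resulting delay equation solves (5) with errors $|d_{ij}|\le\varepsilon$. The limit is therefore unchanged if the ratio of $\varepsilon$ to the smallest delay tends to zero. The condition $\gamma_k\to0$ cannot be omitted. In Example 6, $x(t)=\gamma t\mathbf 1$ solves (5) with $d_{ij}=\gamma\tau_{ij}$ for every $\gamma\in(0,1]$.

The next example shows that the cone in Assumption 3 cannot be narrowed, and that monotonicity cannot simply be removed from Assumption 4.

**Example 12.** For $0<\varepsilon\le1$, consider

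$$\dot x_1=\operatorname{sign}(x_2+\varepsilon x_3-x_1),\qquad \dot x_2=\operatorname{sign}(x_1-\varepsilon x_3-x_2),\qquad \dot x_3=1 .$$

Here $h_i(x)\le h_i(y)$ whenever $x_i-y_i>(1+\varepsilon)|x_j-y_j|$ for all $j\ne i$. Take $\tau_{23}=\lambda\tau$ with $0<\lambda\le1$, and let all other delays equal $\tau$. Along

$$x_1=\tfrac{\varepsilon\lambda}{2}(t-\tau),\qquad x_2=\varepsilon\big(\tfrac\lambda2-1\big)t,\qquad x_3=t,$$

both delayed switching functions vanish, so this is a solution of (5). The histories tend to zero as $\tau\to0$, but the limit depends on $\lambda$.

The same motion occurs locally in a protocol of the form (2). Choose Lipschitz sign-preserving functions $g^\pm$ that equal $-1\pm\varepsilon(y+1)$ near $y=-1$ and $1\mp\varepsilon(y-1)$ near $y=1$. Let

$$\begin{aligned}
\dot x_1&=\operatorname{sign}\big(x_2-x_1+g^+(x_3-x_1)+g^+(x_4-x_1)\big), &\qquad \dot x_3&=\operatorname{sign}(x_4-x_3),\\
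\dot x_2&=\operatorname{sign}\big(x_1-x_2+g^-(x_3-x_2)+g^-(x_4-x_2)\big), & \dot x_4&=0 .
\end{aligned}$$

Near $(0,0,-1,1)$ and with $x_4\equiv1$, this is the previous system with $x_3+1$ in place of $x_3$.

### 3.3 The infinite time horizon

Define the set of equilibria by

$$\mathcal Z=\{z\in\mathbb R^n\mid 0\in\mathcal F[h_i](z)\text{ for all }i\}.$$

Each $z\in\mathcal Z$ is a constant solution of (5) for every error-free channel. By Theorem 10 it is also a constant integral solution.

**Theorem 13.** *Let Assumption 3 hold with $K=0$, and let $\mathcal Z\ne\emptyset$. Then every integral solution converges to a point of $\mathcal Z$. For error-free channels, the convergence in Theorem 10(ii) is uniform on $[0,\infty)$.*

*Proof.* Let $P_t$ send $x_0$ to the value of its integral solution $x$ at time $t$. By Theorem 10 these maps form a nonexpansive semigroup, and they fix the points of $\mathcal Z$. So $x$ is bounded, and by (9) it has a global Lipschitz constant $\Lambda$.

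For $\delta>0$, Theorem 2 applied to $P_{\delta/N}$ shows that $x(k\delta)$ converges as $k\to\infty$. Hence

$$\limsup_{t,s\to\infty}\|x(t)-x(s)\|\le2\Lambda\delta .$$

Since $\delta$ is arbitrary, $x(t)$ has a limit $z$. If $\underline h_i(z)>0$ or $\overline h_i(z)<0$, then (9) and semicontinuity would make $x_i$ unbounded. Thus $z\in\mathcal Z$.

Given $\varepsilon>0$, choose $T\ge1$ such that $\|x(t)-z\|\le\varepsilon$ for $t\ge T-1$. For large $k$ we have $\tau_k\le1$ and $\|x^k-x\|\le\varepsilon$ on $[0,T]$. Apply (6), starting at time $T$, to $x^k$ and the constant solution $z$. This gives $\|x^k(t)-z\|\le2\varepsilon$ for $t\ge T$. Hence $\|x^k-x\|\le3\varepsilon$ on $[0,\infty)$. ∎

### 3.4 Consensus with node and edge nonlinearities

We return to the protocol (2). In Example 7, each of two groups holds its members against the pull of the other. The following definition describes such groups. It extends the cohesive sets of [17], which also appear in weighted-median opinion dynamics [14].

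**Definition 14.** A nonempty set $S\subseteq\mathcal I$ is *upper cohesive* if, for some $\delta>0$ and all $i\in S$,

$$\sum_{j\in S}a_{ij}g_{ij}(0^+)+\sum_{j\notin S}a_{ij}g_{ij}(-\delta)\ge0 .$$

It is *lower cohesive* if, for some $\delta>0$ and all $i\in S$,

$$\sum_{j\in S}a_{ij}g_{ij}(0^-)+\sum_{j\notin S}a_{ij}g_{ij}(\delta)\le0 .$$

As in [21], a solution *achieves consensus* if it converges to a constant multiple of $\mathbf 1$. We write $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

**Theorem 15.** *Consider (2) on any digraph, under Assumption 4 and with error-free channels. Every integral solution stays in $[\min_ix_i(0),\max_ix_i(0)]^n$ and converges. The convergence in Theorem 10(ii) is uniform on $[0,\infty)$. Moreover, the following alternative holds.*

*(i) Suppose that every upper cohesive set meets every lower cohesive set. Then every integral solution achieves consensus. For any delays bounded by $\tau$, every solution of (5) satisfies*

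$$\limsup_{t\to\infty}\ \operatorname{osc}x(t)\le n\Lambda\tau, \tag{12}$$

*where $\Lambda$ is any Lipschitz constant of $x$ on $[0,\infty)$. One can choose $\Lambda$ depending only on $h$ and the range of the history.*

*(ii) Otherwise there is an equilibrium $z$ with $\operatorname{osc}z=\delta>0$. For all delays, every solution of (5) with history within $\delta/4$ of $z$ satisfies $\operatorname{osc}x(t)\ge\delta/2$ for all $t\ge0$. So does every integral solution starting within $\delta/4$ of $z$.*

*Proof.* Every point $c\mathbf 1$ lies in $\mathcal Z$, so Theorem 13 applies. Suppose all components of a history lie in a closed interval with midpoint $c$. Comparing with $c\mathbf 1$ in (6) shows that they stay in that interval. This proves the assertions about ranges and about $\Lambda$.

We next determine when $\mathcal Z=\operatorname{span}\{\mathbf 1\}$. The value $h_i(z-\varepsilon e_i)$ is nondecreasing in $\varepsilon$, and $f_i(y)\ge0$ exactly when $y\ge0$. Together with the symmetric facts, this gives

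$$\begin{aligned}
\overline h_i(z)\ge0&\iff\textstyle\sum_ja_{ij}g_{ij}\big((z_j-z_i)^+\big)\ge0,\\
\underline h_i(z)\le0&\iff\textstyle\sum_ja_{ij}g_{ij}\big((z_j-z_i)^-\big)\le0 .
\end{aligned} \tag{13}$$

Let $z\in\mathcal Z$ with $\operatorname{osc}z>0$. Take $\delta>0$ smaller than every nonzero $|z_j-z_i|$. By (13), the agents with maximal state form an upper cohesive set, and those with minimal state form a lower cohesive set. These sets are disjoint. In case (i) we therefore have $\mathcal Z=\operatorname{span}\{\mathbf 1\}$, and consensus follows from Theorem 13.

In case (ii), let $S$ be upper cohesive and $S'$ lower cohesive, with $S\cap S'=\emptyset$. Decreasing $\delta$ preserves both inequalities in Definition 14, so one $\delta$ serves for both sets. Put

$$Q=\{z\in[0,\delta]^n\mid z=\delta\text{ on }S,\ \ z=0\text{ on }S',\ \ \overline h_i(z)\ge0\text{ for all }i\}.$$

This set is compact, and it contains $\delta\mathbf 1_S$ by (13). Let $z$ maximize $\sum_iz_i$ over $Q$, and suppose that $\underline h_i(z)>0$ for some $i$. By (13), $z_i<\delta$ and $i\notin S'$. A small increase of $z_i$ keeps $\underline h_i$ positive and decreases no $\overline h_j$ with $j\ne i$. The new point lies in $Q$, which contradicts maximality. Thus $z\in\mathcal Z$ and $\operatorname{osc}z=\delta$. The rest of (ii) follows from (6) and Theorem 10(i).

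It remains to prove (12). The largest value taken by any agent during $[t-\tau,t]$ is nonincreasing in $t$. Let $M$ be its limit, and let $\mu$ be the limit of the smallest such value. Choose $t_l\to\infty$ such that $x(t_l+\cdot)$ converges locally uniformly to a function $y:\mathbb R\to[\mu,M]^n$. This function is $\Lambda$-Lipschitz, and both $M$ and $\mu$ are attained by its components on $[-\tau,0]$.

Let $S_k$ be the set of agents $i$ for which $y_i$ takes the value $M$ on $[-k\tau,0]$. These sets are nonempty and increase with $k\ge1$. So $S_k=S_{k+1}=:S$ for some $k\le n$. Choose $\delta>0$ such that $y_j<M-\delta$ on $[-(k+1)\tau,0]$ for all $j\notin S$.

Let $i\in S$, with $y_i(t^*)=M$ and $t^*\in[-k\tau,0]$, and let $\varepsilon>0$. There is an open interval $U$ around $t^*$ with the following property. For large $l$ and almost all times in $t_l+U$, we have $\xi^i_j-x_i<\varepsilon$ for $j\in S$ and $\xi^i_j-x_i<-\delta$ for $j\notin S$. At these times

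$$\dot x_i\le f_i\Big(\sum_{j\in S}a_{ij}g_{ij}(\varepsilon)+\sum_{j\notin S}a_{ij}g_{ij}(-\delta)\Big).$$

The same bound holds for $\dot y_i$ almost everywhere on $U$. It cannot be negative, since $y_i$ would then exceed $M$ just before $t^*$. So the argument of $f_i$ is nonnegative. Letting $\varepsilon\downarrow0$ shows that $S$ is upper cohesive.

In the same way we find a lower cohesive set whose members all take the value $\mu$ on $[-n\tau,0]$. An agent common to both sets takes both values $M$ and $\mu$ on that interval. Hence $M-\mu\le n\Lambda\tau$, which implies (12). ∎

The node functions $f_i$ do not enter the criterion.

**Corollary 16.** *Let Assumption 4 hold.*

*(i) Suppose every $g_{ij}$ is continuous at the origin. Then all integral solutions achieve consensus if and only if the graph contains a directed spanning tree.*

*(ii) Suppose every $g_{ij}$ is the signum function. Then all integral solutions achieve consensus if and only if there are no two disjoint nonempty sets such that each member receives at least half of its incoming weight from its own set.*

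*Proof.* In (i), both kinds of cohesion mean that no edge enters the set. In (ii), both reduce to the stated condition on the weights. ∎

**Remark 17.** For nondecreasing functions, part (i) needs none of the conditions on the root agents that [21] imposes for Filippov solutions.

To compare part (ii) with [15], let $f_i$ be the identity and put

$$A(S)=\min_{i\in S}\Big(\sum_{j\in S}a_{ij}-\sum_{j\notin S}a_{ij}\Big).$$

By [15], all solutions of (9) reach agreement exactly when $A(S)+A(S')<0$ for all disjoint nonempty $S,S'$. That paper also relates this condition to satisfactory partitions of graphs. For the selected solution, the condition is $\min\{A(S),A(S')\}<0$.

Even this weaker condition often fails. With probability tending to one, the random graph $G(n,1/2)$ has a bisection in which every vertex has most of its neighbors on its own side [16]; the proof there relies on a numerical verification. On every such graph the signum protocol can deadlock under arbitrarily small delays.

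**Example 18.** Add to Example 6 a fourth agent that follows agent 1 with weight $1/4$. Along the Filippov solution $(t/3,t/3,t/3,t/4)$ the disagreement is unbounded. Every cohesive set contains the triangle, so all integral solutions achieve consensus.

Next, take the signum protocol on a directed cycle of even length $n$, with unit weights and all delays equal to $\tau$. The only cohesive set is $\mathcal I$. Let $w$ be a triangle wave with slopes $\pm1$ and period $n\tau$. Then $x_i(t)=w(t-i\tau)$ solves (5), and $\limsup_t\operatorname{osc}x(t)=n\tau/2$. So (12) is sharp up to a factor of two, and exact consensus can fail for every positive delay.

## 4 A game-theoretic perspective on the selected velocity

We now compute the integral solution for an important class of fields. Call $h$ *conical at $z$* if there is $r>0$ such that $h(z+\lambda u)=h(z+u)$ whenever $\|u\|<r$ and $0<\lambda\le1$. The node and edge signum protocols are conical at every point.

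For such a field, put $H(u)=h(z+\lambda u)$ with $\lambda>0$ sufficiently small. Then $H$ is bounded. Letting $\lambda\downarrow0$ shows that it satisfies Assumption 3 with $K=0$. In particular, $H_i$ is nonincreasing in its $i$th argument. So there is exactly one real number $s=\Phi_i(u)$ with

$$s\in\mathcal F[H_i](u_1,\dots,u_{i-1},s,u_{i+1},\dots,u_n).$$

**Theorem 19.** *Let Assumption 3 hold, and let $h$ be conical at $z$. For $0<\beta<1$, the equation $v=\Phi(\beta v)$ has a unique solution $v^\beta$. The limit $v^*=\lim_{\beta\uparrow1}v^\beta$ exists, and the integral solution starting at $z$ equals $z+tv^*$ for small $t$.*

*Proof.* If $\Phi_i(u)-\Phi_i(u')>\|u-u'\|$, then (3) applied to $H$ gives $\Phi_i(u)\le\Phi_i(u')$, which is absurd. So $\Phi$ is nonexpansive, and $v\mapsto\Phi(\beta v)$ is a contraction. Its fixed point satisfies $\|v^\beta\|\le\sup\|H\|$.

Choose $t_0\in(0,1]$ with $t_0\sup\|H\|<r$. Take the constant history $z$ and the error-free channel with $\tau_{ij}(t)=(1-\beta)\min(t,1)$. Along $z+tv^\beta$, for $0<t\le t_0$, agent $i$ sees its own state $z_i+tv_i^\beta$ and the values $z_j+\beta tv^\beta_j$. By the definition of $\Phi$, this function solves (5) on $[0,t_0]$. By Lemma 8 it coincides there with the global solution. The delays vanish as $\beta\uparrow1$, so Theorem 10 gives both remaining assertions. ∎

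Maximal monotone inclusions in Euclidean space always move with the velocity of least norm [2]. No such rule holds here.

**Example 20.** Consider the node signum protocol

$$\dot x_1=\operatorname{sign}(x_2-x_1),\quad \dot x_2=\operatorname{sign}(x_1-x_2),\quad \dot x_3=\operatorname{sign}(x_1-x_3),\quad \dot x_4=\operatorname{sign}(x_1+x_3-2x_4)$$

at $z=(0,0,1,\tfrac12)$. The solutions of (9) that leave $z$ along a straight line have velocities

$$\big(s,\ s,\ -1,\ \tfrac{s-1}{2}\big),\qquad -1\le s\le1 .$$

Theorem 19 selects $s=0$, because $v_1^\beta=\beta v_2^\beta=\beta^2v_1^\beta$. The Euclidean speed is least at $s=1/9$. Agent 4 is slowest at $s=1$, so no choice is slowest for all agents at once.

**Example 21.** Consider a game on a finite digraph. Each terminal node pays $r_i\in\{-1,1\}$. Every other node has two successors, distinct from itself, and one of them is chosen by a maximizer, by a minimizer or by a fair coin.

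Place an agent with initial state $0$ at each node, and use (2) with $f_i=\operatorname{sign}$ and unit weights. A terminal agent follows an additional stationary agent located at $r_i$. Every other agent listens to its two successors, through the following edge functions, all of which vanish at $0$:

- at a coin node, $g_{ij}(y)=y$;
- at a maximizer node, $g_{ij}(y)=2$ for $y>0$ and $g_{ij}(y)=-1$ for $y<0$;
- at a minimizer node, $g_{ij}(y)=1$ for $y>0$ and $g_{ij}(y)=-2$ for $y<0$.

Assumption 4 holds, and the field is conical at the initial state. At terminal nodes the equation $v=\Phi(\beta v)$ reads $v_i=r_i$. At a node with successors $j$ and $k$ it reads, respectively,

$$v_i=\beta\,\frac{v_j+v_k}{2},\qquad v_i=\beta\max(v_j,v_k),\qquad v_i=\beta\min(v_j,v_k).$$

These are the optimality equations of the discounted game. So the initial velocity of agent $i$ is the limit of the discounted values of the game started at $i$. The existence of this limit is known for recursive games [9,20]. Here it appears as the special case of Theorem 10 in which the delays are proportional to time.

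## 5 Conclusion

For every autonomous vector field that is one-sided Lipschitz in the maximum norm, vanishing transmission delays select one well-posed flow, whatever their relative sizes and time dependence. For nondecreasing sign-preserving protocols, this flow always converges, and an intersection condition on cohesive sets decides exactly when it achieves consensus. The Filippov model can be too pessimistic for such networks, as in Example 18, and too optimistic, as in Example 7.

The results assume that each agent knows its own state without delay, and Theorem 10 gives no rate of convergence. Rates for piecewise constant fields, and self-delays comparable to the transmission delays, are not treated here.
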